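# Cusps Help Routing: Minimax Rates for Laplace Gating Mixture-of-Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture-of-experts models are usually fitted with more experts than needed, and the true experts may be nearly redundant. For smooth gates, each surplus expert lowers the best uniform rate that one can hope for in estimating the router. We show that the Laplace gate escapes this effect. When the experts do not hide its cusps, the maximum likelihood estimator (MLE) locates the gate centres in $\mathbb R^d$ at rate $n^{-1/(d+2)}$ or faster, for any fixed number of experts and even when components collide. With $\ell$ surplus experts, the exact local minimax rate is $n^{-1/(2+\min\{4\ell,d\})}$, with a logarithmic gain at $d=4\ell$. If all experts cross at a centre, the limiting exponent becomes $1/(d+4)$. We also extend the Voronoi inequality of FuseMoE to a sharp inequality between two varying mixing measures, and we remove the logarithm from the density estimation rate. At a fixed truth, the router rate $(\log n/n)^{1/4}$ improves to $n^{-1/3}$ for $d=1$, to $(n\log n)^{-1/4}$ for $d=2$, and to $n^{-1/4}$ for $d\ge3$.

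## 1 Introduction

A mixture-of-experts (MoE) combines several predictors through a router whose weights depend on the input. In FuseMoE, Han et al. [1] proposed the Laplace gate, which scores an expert by the negative distance from the input to a learned centre. Their main theorem bounds a Voronoi loss by the Total Variation distance between Gaussian MoE densities. When a true component is fitted by $m\ge2$ components, it gives the rate $(\log n/n)^{1/4}$ for the centre and the slope. The rates for the intercept and the variance depend on an algebraic index $\bar r(m)$, which Zhang and Zhang [2] have since shown to equal $2m$.

These results leave two issues open. First, they concern a fixed truth, and their constants deteriorate as true components approach one another. In smooth mixtures, uniform rates are much slower than pointwise ones [3]. Second, the analysis in [1] treats the gate as smooth, although $e^{-\|x-W\|}$ has a cusp at $x=W$. We show that the cusp carries enough information to change the rates.

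**Table 1.** Inverse bounds closest to this work.

| Work | Model | Uniform as components collide | Uses the cusp |
|---|---|---|---|
| [1], with [2] | Laplace gating MoE | ✗ | ✗ |
| [3, 4, 5] | Smooth finite mixtures | ✓ | ✗ |
| [6] | Location-scale Gaussian mixtures | ✓ | ✗ |
| This paper | Laplace gating MoE | ✓ | ✓ |

**Contributions.** We prove a Voronoi inequality in which both mixing measures vary and every exponent is sharp. It contains the inequality of [1] and strengthens its router term (Theorem 3.2). We then give a router bound whose exponent does not depend on the number of experts, but does depend on how the experts differ at the centre (Theorem 3.3). Together with a uniform root-$n$ density rate (Theorem 3.1), these bounds show that the MLE attains the exact local minimax rates for centres, slopes, intercepts and variances (Theorem 3.4).

## 2 Laplace Gating: Model and Visible Centres

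### 2.1 Gating Network

Let $\Theta$ be a compact box in $\mathbb R^d\times\mathbb R^d\times\mathbb R\times(0,\infty)$. A component $\theta_i=(W_i,a_i,b_i,\nu_i)\in\Theta$ consists of a *centre* $W_i$ and an *expert* $(a_i,b_i,\nu_i)$. For $G=\sum_iw_i\delta_{\theta_i}$, put $g(x)=e^{-\|x\|}$ and
$$
Z(x)=\sum_iw_ig(x-W_i),\qquad \pi_i(x)=\frac{w_ig(x-W_i)}{Z(x)},\qquad p_G(y|x)=\sum_i\pi_i(x)f(y|a_i^\top x+b_i,\nu_i),
$$
where $f(\cdot|\mu,\nu)$ is the $N(\mu,\nu)$ density.

The weights are written $\exp(\beta_i)$ in [1]. A common factor does not affect $p_G$, so we impose $\sum_iw_i=1$. We also impose $w_i\ge\underline w>0$, which corresponds to the bounded $\beta_i$ used in the proofs of [1]. Let $\mathcal G_k$ be the set of such measures with at most $k$ atoms. It is compact under weak convergence. Because of the weight floor, every atom of a measure close to $G_0$ is close to an atom of $G_0$.

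### 2.2 Visible and Crossing Centres

A cusp in the gate affects the data only if it moves weight between different predictions. Call $N(a_i^\top x+b_i,\nu_i)$ the *law of component $i$ at $x$*. Let $W$ be a centre of $G$ in the interior of the input domain $\mathcal X$.

- $W$ is **visible** if some component has a law at $W$ different from those of all components centred at $W$.
- $W$ is **crossing** if all components have the same law at $W$, and $\sum_i\pi_i(W)a_i\notin\operatorname{conv}\{a_i:W_i=W\}$.

Visibility of all centres is an open condition. It is generic among measures with at least two components and interior centres.

## 3 Theoretical Contribution

**Problem Setup.** We observe $n$ independent copies of $(X,Y)$, where $Y$ has conditional density $p_{G_*}(\cdot|X)$ and $G_*\in\mathcal G_k$. The input lies in a compact convex set $\mathcal X\subset\mathbb R^d$ with nonempty interior. Its density is bounded above and away from zero on $\mathcal X$.

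**Maximum Likelihood Estimation.** The MLE $\widehat G_n$ is any measurable maximizer of $\sum_{i=1}^n\log p_G(Y_i|X_i)$ over $\mathcal G_k$.

**Notations.** We write $V(G,G')$ and $H(G,G')$ for the Total Variation and Hellinger distances between the joint laws of $(X,Y)$. Thus $V$ is the expected conditional Total Variation distance used in [1], and $V\le\sqrt2H$. Primed quantities belong to $G'$, and those with superscript $0$ belong to a fixed measure $G_0$. Constants and neighbourhoods may depend on $d,k,\Theta,\underline w,G_0$ and the law of $X$. Neighbourhoods are taken in $\mathcal G_k$.

**Theorem 3.1 (Density estimation).** *Suppose that every centre of $G_0\in\mathcal G_k$ is visible. There are a neighbourhood $\mathcal U$ of $G_0$ and a constant $C$ such that, for all $n\geq1$ and $u>0$,*
$$
\sup_{G_*\in\mathcal U}\mathbb P_{G_*}\big(H(\widehat G_n,G_*)>u/\sqrt n\big)\le C/u^2 .
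$$

The proof is in Appendix C.2.

**Voronoi Loss.** Call $G_0=\sum_{j=1}^{k_0}w_j^0\delta_{\theta_j^0}\in\mathcal G_k$ a *reference measure* if $k_0\ge2$, its centres are distinct and its experts are distinct. Following [4], assign each atom of $G$ to a nearest $\theta_j^0$, breaking ties by index. Let $G_j$ be the part of $G$ assigned to $j$, and let $m_j$ be its number of atoms. For a pair $G,G'$, define
$$
s_j=\min\{2m_j,\,2m_j',\,m_j+m_j'-1\},\qquad r_j=m_j+m_j'-1,\qquad
\bar r_j=\begin{cases}1,&r_j=1,\\2r_j,&r_j>1.\end{cases}
$$
Let $\rho_j^W$ be the Hausdorff distance, truncated at $1$, between the sets of centres of $G_j$ and $G_j'$. Define $\rho_j^a,\rho_j^b,\rho_j^\nu$ likewise. If $G_j$ is empty, these distances and exponents are set to $1$. Our loss is
$$
\mathcal D(G,G')=\sum_{j=1}^{k_0}\Big\{|G_j(\Theta)-G_j'(\Theta)|+(\rho_j^W)^{s_j}+(\rho_j^a)^{s_j}+(\rho_j^b)^{\bar r_j}+(\rho_j^\nu)^{r_j}\Big\}.
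$$
The cusp enters through the following modulus and its associated rate:
$$
\omega_s(t)=\begin{cases}t^s,&2s<d+2,\\ t^s\sqrt{\log(e/t)},&2s=d+2,\\ t^{(d+2)/2},&2s>d+2,\end{cases}
\qquad
\varrho_s(n)=\begin{cases}n^{-1/(2s)},&2s<d+2,\\ (n\log n)^{-1/(d+2)},&2s=d+2,\\ n^{-1/(d+2)},&2s>d+2.\end{cases}
$$

**Theorem 3.2 (Parameter estimation).** *Let $G_0$ be a reference measure whose centres are visible. There is a neighbourhood $\mathcal U$ of $G_0$ such that, for all $G\in\mathcal G_k$ and $G'\in\mathcal U$,*
$$
V(G,G')\gtrsim\mathcal D(G,G'),\tag{1}
$$
$$
H(G,G')\gtrsim\mathcal D(G,G')+\sum_{j=1}^{k_0}\omega_{s_j}(\rho_j^W).\tag{2}
$$
*If $d\ge2$ and $G'=G_0$, then (1) holds for every reference measure, without visibility.*

The proof is in Appendix C.3. Taking $G'=G_0=G_*$ gives the following comparison with [1].

**(i)** A cell with $m\ge2$ fitted atoms has exponents $(2,2,2m,m)$, and a singleton cell has exponents $(1,1,1,1)$. So (1) reduces to Theorem 3.2 of [1] with $\bar r(m)=2m$. We do not use the proof given there, which expands $g$ across its cusp and treats its derivatives as linearly independent. For $d=1$, for instance, $g''=g$ away from the origin.

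**(ii)** Inequality (2) replaces the router term $t^2$ by $t^{3/2}$ for $d=1$ and by $t^2\sqrt{\log(e/t)}$ for $d=2$. With Theorem 3.1, it gives the second row of Table 2.

**(iii)** For $d=1$, visibility is necessary even for the original inequality. Suppose that $k>k_0$, the atoms are interior to $\Theta$, and the weights exceed $2\underline w$. A centre outside $\operatorname{int}\mathcal X$ can be moved outward and reweighted without changing $p_G$. If an interior centre $W$ of weight $w$ is not visible, split it into $W\pm t$ with weights $w/(2\cosh t)$ and renormalize. The gate changes only on $[W-t,W+t]$, and by $O(t)$. The laws differ by $O(t)$ on that interval. Hence $V\lesssim t^3$, whereas $\mathcal D\gtrsim t^2$.

**Router Estimation.** The next result needs no cells, and it allows $G_0$ to have repeated centres or repeated experts. Let $\rho^W(G,G')$ be the Hausdorff distance between the full sets of centres.

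**Theorem 3.3 (Router estimation).** *Let every centre of $G_0\in\mathcal G_k$ be visible or crossing. Put $q=1$ if all are visible and $q=2$ otherwise. There is a neighbourhood $\mathcal U$ of $G_0$ such that*
$$
H(G,G')\gtrsim\rho^W(G,G')^{\,q+d/2}\qquad\text{for all }G\in\mathcal G_k,\ G'\in\mathcal U .
$$

The proof is in Appendix C.1. By Theorem 3.1 and a finite cover, $\mathbb E\rho^W(\widehat G_n,G_*)\lesssim n^{-1/(d+2)}$ uniformly over any compact set of truths with visible centres, for every $k$.

**Minimax Rates.** Fix a reference measure $G_0$ with $\ell=k-k_0\ge1$, and an index $j$ with $\theta_j^0\in\operatorname{int}\Theta$. Assume $\underline w\le c_kw_j^0$, where $c_k>0$ is a small constant depending only on $k$. This lets the component split. For a sufficiently small neighbourhood $\mathcal U$ of $G_0$, let
$$
\mathcal R_n^\bullet=\inf_{\widetilde G_n}\sup_{G_*\in\mathcal U}\mathbb E_{G_*}\rho_j^\bullet(\widetilde G_n,G_*),\qquad\bullet\in\{W,a,b,\nu\},
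$$
where the infimum is over all estimators.

**Theorem 3.4 (Minimax rates).**

*(a) If all centres of $G_0$ are visible, then*
$$
\mathcal R_n^W\asymp\varrho_{2\ell+1}(n),\qquad\mathcal R_n^a\asymp\mathcal R_n^\nu\asymp n^{-1/(4\ell+2)},\qquad\mathcal R_n^b\asymp n^{-1/(8\ell+4)},
$$
*and the MLE attains all four rates. Moreover, for all $1\le m_j,m_j'\le\ell+1$, none of the terms $\omega_{s_j}(\rho_j^W)$, $(\rho_j^a)^{s_j}$, $(\rho_j^b)^{\bar r_j}$, $(\rho_j^\nu)^{r_j}$ in (2) can be replaced by one of larger order.*

*(b) If $W_j^0$ is crossing, the other centres are visible or crossing, and $4\ell>d+2$, then*
$$n^{-1/(d+4)}\lesssim\mathcal R_n^W\lesssim(\log n/n)^{1/(d+4)}.$$

*(c) If $W_j^0\notin\mathcal X$, or if $g(x-W)$ is replaced by the Softmax kernel $e^{W^\top x}$, then $\mathcal R_n^W\gtrsim n^{-1/(4\ell+2)}$.*

*All lower bounds hold even when the components outside cell $j$ are known.*

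The proof is in Appendix C.4.

**Table 2.** Rates under Laplace gating with visible centres. The first two rows concern a component fitted by $m\ge2$ atoms.

| Setting | $W$ | $a$ | $b$ | $\nu$ |
|---|---|---|---|---|
| Fixed truth [1, 2] | $(\frac{\log n}{n})^{1/4}$ | $(\frac{\log n}{n})^{1/4}$ | $(\frac{\log n}{n})^{1/(4m)}$ | $(\frac{\log n}{n})^{1/(2m)}$ |
| Fixed truth (ours) | $\varrho_2(n)$ | $n^{-1/4}$ | $n^{-1/(4m)}$ | $n^{-1/(2m)}$ |
| Minimax (ours) | $\varrho_{2\ell+1}(n)$ | $n^{-1/(4\ell+2)}$ | $n^{-1/(8\ell+4)}$ | $n^{-1/(4\ell+2)}$ |

**Advantage of Laplace Gating.** The comparison of gates in [1] is between upper bounds. Theorem 3.4 compares an upper bound with a lower bound: once $4\ell\ge d$, a visible Laplace router is estimated strictly faster than any procedure can estimate a Softmax router. For $d=1$ and $\ell=3$, the rates are $n^{-1/3}$ and at best $n^{-1/14}$. Informally, an unmatched cusp changes the density by order $t$ on a ball of volume $t^d$, and it is detected when $nt^{d+2}$ is large. At a crossing centre the change is only of order $t^2$.

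## 4 Discussions and Limitations

The cusp of the Laplace gate limits the cost of over-specification for the router. It does not do so for the experts, which can collide while sharing one centre.

Several questions remain. The limiting router exponent is free of $k$, but our constants are not, and we require a weight floor. Theorem 3.4(b) has a logarithmic gap, and we have no uniform result for interior centres that are neither visible nor crossing. The loss compares each type of parameter separately within a cell. Finally, the fixed-truth rates are upper bounds derived from a sharp inequality; we do not prove lower bounds for the MLE at a single truth.

# Appendix

## A Related Works

**MoE Theory.** Voronoi rates at a fixed truth were obtained for Softmax gating in [7], for Laplace gating in [1], and for hierarchical versions in [8]. The effect of expert separation under dense and sparse routing is studied in [9]. The index $\bar r$ was introduced in [10] and evaluated in [2].

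**Finite Mixtures.** The rate $n^{-1/(4\ell+2)}$ for smooth mixtures is due to [3]. Exponents depending on the sizes of two cells appear in [4, 5]. Our use of interpolation and moment matching follows [3, 11]. The worst-case exponents for intercepts and variances are those of location-scale Gaussian mixtures [6, 12]. Lemma B.2 is close to results in [2, 6] and rests on the zero count of [13]. We include a proof for convenience and claim no novelty for it. For the experts, our contribution is to decouple them from the unknown gate and to obtain the slope exponent.

**Analytic and Empirical Process Tools.** Fourier inversion is standard for Laplace mixtures [14]. The use of Noetherianity to compare norms in an analytic family comes from the theory of Bautin ideals [16]. Local entropy bounds for smooth mixtures appear in [15]. We use local envelopes instead, as in [17].

## B Auxiliary Results

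**Lemma B.1.** *Let $K\subset\mathbb R^p$ be compact. Let $F$ take values in a real Hilbert space $\mathcal H$, with $\langle F(\cdot),u\rangle$ real analytic near $K$ for every $u\in\mathcal H$.*

*(a) If $\lambda_n\in K$ and $F(\lambda_n)\ne0$, then a subsequence of $F(\lambda_n)/\|F(\lambda_n)\|$ has a nonzero weak limit.*

*(b) If $T$ is a bounded injective linear map from $\mathcal H$ to a normed space, then $\|F\|\lesssim\|TF\|$ on $K$.*

*(c) Let $\Omega\subset\mathbb C^e$ be a bounded domain, and let $\Phi(\lambda,\zeta)$ be holomorphic near $K\times\overline\Omega$. For a compact set $\Omega'\subset\Omega$ and a closed ball $E$ of $\mathbb R^e$ contained in $\Omega$, we have $\sup_{\Omega'}|\Phi(\lambda,\cdot)|\lesssim\|\Phi(\lambda,\cdot)\|_{L^1(E)}$ uniformly over $\lambda\in K$.*

*Proof.* (a) Pass to a subsequence along which $\lambda_n\to\lambda_0$ and the normalized vectors $e_n$ converge weakly. The ring of analytic germs at $\lambda_0$ is Noetherian. So finitely many germs $\langle F,u_i\rangle$ generate the ideal of all the germs $\langle F,u\rangle$. Put $\varepsilon_n=1/n+\sum_i|\langle e_n,u_i\rangle|$. Then $\langle e_n,u\rangle/\varepsilon_n$ is bounded for each $u$. By the uniform boundedness principle, $1/\varepsilon_n$ is bounded, so the weak limit is nonzero.

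(b) Otherwise (a) produces a nonzero element of $\ker T$.

(c) Apply (b) to the space of square-integrable holomorphic functions on $\Omega$, with $T$ the restriction to $E$. ∎

For a signed measure $\sigma$ on pairs $(\mu,\nu)\in\mathbb R^2$, define $M_r(\sigma)$ by
$$\int e^{\mu t+\nu t^2/2}d\sigma=\sum_{r\ge0}M_r(\sigma)\,t^r/r!.$$
When all $\nu$ are positive, $M_r(\sigma)$ is the $r$th moment of $f_\sigma=\int f(\cdot|\mu,\nu)d\sigma$. The *heat distance* between two pairs is $|\mu-\mu'|+|\nu-\nu'|^{1/2}$.

**Lemma B.2.** *Let $\sigma$ have at most $N\geq2$ atoms in a compact set $K\subset\mathbb R^2$. Put $L=2N-2$ and $|\sigma|_*=\max_{r\le L}|M_r(\sigma)|$. The following bounds are uniform in $\sigma$.*

*(a) For each $r$, $|M_r(\sigma)|\le C_r|\sigma|_*$. If $K\subset\mathbb R\times(0,\bar\nu)$, then $|\sigma|_*\lesssim\|f_\sigma\|_1$ and $|f_\sigma(y)|\lesssim|\sigma|_*e^{-y^2/(2\bar\nu)}$.*

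*(b) If $\sigma=\sigma_1+\sigma_2$ and the two supports are at least a fixed positive distance apart, then $|\sigma_1|_*\lesssim|\sigma|_*$.*

*(c) If an atom of weight $w>0$ is at heat distance at least $\rho\in(0,1]$ from all negative atoms, then $w\rho^L\lesssim|\sigma|_*$.*

*Proof.* (a) First let $K\subset\mathbb R\times(0,\bar\nu)$, and take $\mathcal H=\{u:ue^{y^2/(2\bar\nu)}\in H^1(\mathbb R)\}$. The function $f_\sigma\in\mathcal H$ is analytic in the atoms and weights. By homogeneity we may assume that the weights are bounded. Lemma B.1(b) gives $|\sigma|_*\lesssim\|f_\sigma\|_{\mathcal H}\lesssim\|f_\sigma\|_1$. For the other claims it suffices to show $\|f_\sigma\|_{\mathcal H}\lesssim|\sigma|_*$.

If this fails, Lemma B.1(a) gives a nonzero weak limit $u$ of such functions whose moments through order $L$ vanish. Weak convergence in $\mathcal H$ implies pointwise convergence. A nonzero combination of $N$ Gaussian densities with distinct variances has at most $2N-2$ zeros [13, Proposition 7]. Strict sign changes persist under perturbation, so every $f_\sigma$, and hence $u$, has at most $L$ sign changes. Thus $Pu\ge0$ for some nonzero polynomial $P$ of degree at most $L$. This contradicts $\int Pu=0$.

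Translating all atoms multiplies the generating function by $e^{\mu_0t+\nu_0t^2/2}$. For bounded translations, this acts on $(M_0,\dots,M_r)$ by a bounded triangular matrix with bounded inverse. The first claim therefore holds for every compact $K$.

(b) Take a sequence of counterexamples whose atoms converge. Group the atoms by their limits $(\mu_c,\nu_c)$, and write $\sigma=\sum_c\sigma^c$. Each group belongs to $\sigma_1$ or to $\sigma_2$. So $S=\max_c|\sigma^c|_*$ satisfies $|\sigma|_*/S\to0$.

Translate $\sigma^c$ by $-(\mu_c,\nu_c)$. The result $\tilde\sigma^c$ lies in a heat ball about the origin of radius $\tau\to0$. The dilation $(\mu,\nu)\mapsto(\mu/\tau,\nu/\tau^2)$ multiplies $M_r$ by $\tau^{-r}$. Hence (a) gives $|M_r(\tilde\sigma^c)|\le C_r\tau^{r-L}S$ for $r>L$.

Along a subsequence, the generating function of $\sigma^c/S$ thus converges coefficientwise to $P_c(t)e^{\mu_ct+\nu_ct^2/2}$, for polynomials $P_c$ that are not all zero. By (a), these limits sum to zero. This is impossible, since one nonzero term dominates the others as $t\to+\infty$.

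(c) Translate the given atom to the origin. Put $\|\sigma\|_\tau=\max_{r\le L}\tau^{L-r}|M_r(\sigma)|$, which is nondecreasing in $\tau$. Let $\tau$ be the largest heat distance of an atom from the origin. Among these distances there is a gap of length at least $\tau/N$. If $\tau\ge\rho$, delete the atoms beyond that gap. By (b) after dilation, this increases $\|\cdot\|_\tau$ by at most a constant factor. Repeat with the new largest distance. After at most $N$ steps, the remaining measure $\sigma^+$ is positive and contains the given atom. Therefore $w\rho^L\le\|\sigma^+\|_\rho\lesssim|\sigma|_*$. ∎

For a fixed polynomial $\phi$ and $G,G'\in\mathcal G_k$, let
$$
F(x)=Z(x)Z'(x)\int\phi(y)\,[p_G(y|x)-p_{G'}(y|x)]\,dy.\tag{3}
$$
This is a polynomial in $x$, the parameters, and the quantities $e^{-\|x-W\|}$, where $W$ runs over the centres of both measures. It is uniformly Lipschitz on $\mathcal X$. Cauchy–Schwarz gives $\|F\|_{L^2(\mathcal X)}\lesssim H(G,G')$.

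**Lemma B.3.** *The following bounds hold uniformly in $G,G'$ and $0<t\le1$.*

*(a) If $x\in\mathcal X$ is at distance at least $t$ from all centres, then $|F(x)|\lesssim t^{-d/2}\|F\|_{L^2(B(x,t/4)\cap\mathcal X)}$.*

*(b) Suppose that $B(c,2t)\subset\mathcal X$, and that each centre is at distance at most $t/10$ or at least $10t$ from $c$. For every unit vector $v$, the function $z\mapsto F(c+zv)$ on $[t/2,2t]$ extends to a holomorphic function $F_v$ on $t/2\le|z|\le2t$, and*
$$\sup_{|z|=t}|F_v(z)|\lesssim t^{-d/2}\|F\|_{L^2(t/2\le\|x-c\|\le2t)}.$$

*Proof.* (a) For a centre $W$, put $D=W-x$ and $\kappa=tD/\|D\|^2$, so that $\|\kappa\|\le1$. Then
$$
\|x+t\zeta-W\|=\|D\|\sqrt{1-2\kappa^\top\zeta+\|\kappa\|^2\zeta^\top\zeta}.\tag{4}
$$
For complex $\zeta$ with $\|\zeta\|\le1/4$, the radicand is within $9/16$ of $1$. Regard $x$, $t$, the model parameters and all pairs $(\|D\|,\kappa)$ as independent parameters in a compact set. Then Lemma B.1(c) applies to $F(x+t\zeta)$.

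By convexity, the set $\{\zeta\in\mathbb R^d:\|\zeta\|\le1/8,\ x+t\zeta\in\mathcal X\}$ contains a ball whose radius is bounded below. It therefore contains one of finitely many fixed balls $E$. Lemma B.1(c) and Cauchy–Schwarz give the claim.

(b) Put $z=t\zeta$ with $1/2\le|\zeta|\le2$. For distant centres use (4) at the point $c$, with $\zeta v$ in place of $\zeta$; now $\|\kappa\|\le1/10$. For nearby centres, put $D=W-c$ and continue the distance as
$$
\mathsf d(z)=z\sqrt{1-2v^\top D/z+\|D\|^2/z^2},\tag{5}
$$
using $D/t$ as a parameter. Every radicand is within $0.44$ of $1$. Lemma B.1(c) bounds $\sup_{|z|=t}|F_v|$ by a constant times $\sup_{t\le z\le1.1t}|F(c+zv)|$. Apply (a), with $t/2$, at these real points. ∎

**Lemma B.4.** *Let $S,S'\subset\mathbb R^e$ have at most $m$ and $m'$ points. Suppose that $0\in S$ and that $\|z\|\ge\rho$ on $S'$, where $0<\rho\le1$. Put $s=\min\{2m,2m',m+m'-1\}$. There is a polynomial $P$ of degree at most $s$, with coefficients bounded in terms of $m,m',e$, such that $P\ge0$ on $S$, $P\le0$ on $S'$, and $P(0)\ge(\rho/2)^s$.*

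*Proof.* According to which of the three numbers equals $s$, take
$$
(\rho^2-\|x\|^2)\prod_{\substack{z\in S\\\|z\|\ge\rho}}\frac{\|x-z\|^2}{(1+\|z\|)^2},\qquad
\prod_{z\in S'}\frac{\|x-z\|^2}{(1+\|z\|)^2},\qquad\text{or}\qquad
\prod_{\substack{z\in S\cup S'\\\|z\|\ge\rho}}\frac{\|z\|-x^\top z/\|z\|}{1+\|z\|}.\qquad∎
$$

## C Proof of Theoretical Results

Each $G_0$ in Theorems 3.1–3.3 satisfies the identifiability result of Appendix D. By compactness and continuity, it follows that
$$
G_n'\to G_0\ \text{ and }\ V(G_n,G_n')\to0\qquad\Longrightarrow\qquad G_n\to G_0.\tag{6}
$$
We also use the classical formula $\hat g(\xi)=c_d(1+\|\xi\|^2)^{-(d+1)/2}$, where $c_d>0$.

### C.1 Proof of Theorem 3.3

Suppose the claim fails. Then there are $G_n\in\mathcal G_k$ and $G_n'\to G_0$ such that $\rho_n=\rho^W(G_n,G_n')>0$ and $H_n=H(G_n,G_n')$ satisfy $H_n/\rho_n^{q+d/2}\to0$. By (6), $G_n\to G_0$ and $\rho_n\to0$.

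The two sequences now play symmetric roles. We may assume that a centre $c_n$ of $G_n$ is at distance $\rho_n$ from the set of centres of $G_n'$. Pass to a subsequence along which all atoms and weights converge, with $c_n\to c$, and along which each ratio $\|W_i-c_n\|/\rho_n$ converges in $[0,\infty]$.

Let $I\ne\emptyset$ index the components of $G_n$ for which this ratio tends to $0$. Take $t=\varepsilon\rho_n$, with $\varepsilon>0$ fixed and so small that all other centres of both measures are eventually at distance at least $10t$ from $c_n$.

**Stage 1 - Isolating the cusp.** Put $Q_i(x)=\int\phi(y)f(y|a_i^\top x+b_i,\nu_i)dy$ and $\bar Q(x)=\int\phi(y)p_{G_n'}(y|x)dy$. Then (3) reads
$$F=Z'\sum_iw_ig(\cdot-W_i)(Q_i-\bar Q).$$
Along $x=c_n+zv$, the functions $Z'$, $\bar Q$ and $g(x-W_i)$ for $i\notin I$ extend holomorphically to $|z|\le2t$. On this disc $|Z'|\asymp1$, because each distance in (4) changes by $O(t)$.

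These extensions are invariant under $(v,z)\mapsto(-v,-z)$. In contrast, the distances $\mathsf d_i(z)$ given by (5) for $i\in I$ change sign. Hence
$$
F_{-v}(-z)-F_v(z)=2Z'\sum_{i\in I}w_i\sinh(\mathsf d_i(z))\,(Q_i-\bar Q).
$$
Uniformly on $t\le|z|\le1$, we have $\sinh\mathsf d_i(z)=(1+o(1))\sinh z$. So the functions
$$\lambda_i(z)=\frac{w_i\sinh\mathsf d_i(z)}{\sum_{l\in I}w_l\sinh\mathsf d_l(z)}$$
are holomorphic there. They converge uniformly to constants $\lambda_i^0>0$ that sum to one. Define
$$\Psi(z)=\sum_{i\in I}\lambda_i(z)Q_i(c_n+zv)-\bar Q(c_n+zv).$$
Lemma B.3(b) gives $|\Psi|\lesssim t^{-1-d/2}H_n$ on $|z|=t$. Its Laurent coefficients of orders $0$ and $1$ therefore satisfy
$$
|\Psi_0|\lesssim t^{-1-d/2}H_n,\qquad|\Psi_1|\lesssim t^{-2-d/2}H_n.\tag{7}
$$

**Stage 2 - Non-vanishing coefficients.** Compute the coefficients of the first term of $\Psi$ on $|z|=1$, and those of the second by Taylor expansion at $0$. This gives
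$$
\Psi_0=\sum_{i\in I}\lambda_i^0Q_i(c_n)-\bar Q(c_n)+o(1),\qquad
\Psi_1=v^\top\Big(\sum_{i\in I}\lambda_i^0\nabla Q_i(c_n)-\nabla\bar Q(c_n)\Big)+o(1).
$$
The components in $I$ converge to components of $G_0$ centred at $c$.

Suppose that $c$ is visible. Distinct Gaussian laws are linearly independent as functionals on polynomials. We can thus choose $\phi$ with mean $0$ under the laws at $c$ of the components of $G_0$ centred at $c$, and mean $1$ under its other laws at $c$. Then $\Psi_0$ has a negative limit, which contradicts (7).

Suppose that $c$ is crossing, so that $q=2$. Take $\phi(y)=y$. The gradients $\nabla\pi_l'(c_n)$ are bounded and sum to zero, and all expert means at $c_n$ have the same limit. Hence $\nabla\bar Q(c_n)\to\sum_l\pi_l^0(c)a_l^0$. This vector lies outside the convex hull of the slopes centred at $c$. For a suitable $v$, the coefficient $\Psi_1$ therefore has a nonzero limit, again contradicting (7). ∎

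### C.2 Proof of Theorem 3.1

Let $G'=G_*\in\mathcal U$ and $\mathcal B_\epsilon=\{G\in\mathcal G_k:H(G,G_*)\le\epsilon\}$. Take $\mathcal U$ and $\epsilon_0$ small, and let $\epsilon\le\epsilon_0$. By (6), all members of $\mathcal B_\epsilon$ are close to $G_0$. By Theorem 3.3, their centres lie within $\delta=C\epsilon^{2/(d+2)}$ of those of $G_*$. Fix $t_0\le1$ such that $B(c,2t_0)\subset\mathcal X$ for all centres $c$ of all $G_*\in\mathcal U$. We may assume $100\delta\le t_0$.

**Stage 1 - Envelope in $x$.** We claim that the function (3) satisfies
$$
\Big\|\sup_{G\in\mathcal B_\epsilon}|F|\Big\|_{L^2(\mathcal X)}\lesssim\epsilon.\tag{8}
$$
Fix a centre $c$ of $G_*$. Consider the points $x=c+tv$, with $\|v\|=1$, for which $c$ is the nearest centre of $G_*$.

If $t\le100\delta$, average over $B(x,\delta)$ and use the Lipschitz bound. This gives $|F(x)|\lesssim\delta+\delta^{-d/2}\epsilon\lesssim\delta$. These points contribute $O(\delta^{d+2})=O(\epsilon^2)$ to the squared norm.

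If $t>100\delta$, Lemma B.3(a) gives $|F(x)|\lesssim\epsilon t^{-d/2}$. So any set of radii with bounded $dt/t$ measure contributes $O(\epsilon^2)$. This covers $t\ge t_0$. It also covers the radii within a factor $100$ of the distance from $c$ to another centre of $G_*$.

What remains is a union of at most $k$ intervals $(t_1,t_2)$, which do not depend on $G$. By the same bound, we need only treat $t_2\ge4t_1$ and $2t_1\le t\le t_2/2$.

Lemma B.3(b) applies at every radius $\tau\in[t_1,t_2]$, with the same nearby centres. So $F_v(z)=\sum_{i\in\mathbb Z}f_iz^i$ on $t_1\le|z|\le t_2$, and
$$
|f_i|\lesssim\tau^{-i-d/2}N(\tau),\qquad N(\tau)=\|F\|_{L^2(\tau/2\le\|x-c\|\le2\tau)}\lesssim\epsilon .
$$
Choose $\tau=t_2$ when $i>-d/2$, and $\tau=t_1$ when $i<-d/2$. When $i=-d/2$, use $\int_{t_1}^{t_2}N(\tau)^2d\tau/\tau\lesssim\epsilon^2$ to choose $\tau$ with $N(\tau)^2\lesssim\epsilon^2/\log(t_2/t_1)$. Summing the geometric series gives
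$$
|F(c+tv)|\lesssim\epsilon t^{-d/2}\Big[(t/t_2)^{1/2}+(t_1/t)^{1/2}+\big(\log(t_2/t_1)\big)^{-1/2}\Big].
$$
The squared bracket has a bounded $dt/t$ integral over $(t_1,t_2)$. This proves (8).

**Stage 2 - Envelope of the likelihood ratio.** Let $\nu_0$ be the largest variance in $G_0$. We may assume that all variances of $G$ and $G_*$ are at most $1.1\nu_0$, and that $p_{G_*}(y|x)\gtrsim e^{-y^2/(1.8\nu_0)}$. Apply Lemma B.2(a) with $N=2k$ and $\bar\nu=1.5\nu_0$. Writing $F^{(r)}$ for (3) with $\phi(y)=y^r$, we obtain
$$|p_G(y|x)-p_{G_*}(y|x)|\lesssim e^{-y^2/(3\nu_0)}\max_{r\le4k-2}|F^{(r)}(x)|.$$
Since $2/3>1/1.8$, (8) shows that $\sup_{\mathcal B_\epsilon}|p_G/p_{G_*}-1|$ has norm $O(\epsilon)$ in $L^2(P)$, where $P$ is the true joint law.

Put $\psi_G=\log\frac{p_G+p_{G_*}}{2p_{G_*}}$. Then $|\psi_G|\le|p_G/p_{G_*}-1|$. Also $|\psi_G|\lesssim1+y^2$ throughout $\mathcal G_k$, which handles $\epsilon>\epsilon_0$. Thus, for every $\epsilon>0$, the class $\{\psi_G:G\in\mathcal B_\epsilon\}$ has an envelope of norm $O(\epsilon)$.

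**Stage 3 - Peeling.** The subgraphs of the $\psi_G$ belong to a family definable in the real exponential field, with $G$ and $G_*$ as parameters. Every such family has finite VC dimension [18, 19]. For a VC-subgraph class with envelope $\bar\psi$, Theorems 2.6.7 and 2.14.1 of [20] give
$$\mathbb E\sup_\psi|(\mathbb P_n-P)\psi|^2\le C\,P\bar\psi^2/n,$$
where $\mathbb P_n$ is the empirical measure and $C$ depends only on the VC dimension. Continuity in $G$ ensures measurability.

Concavity of the logarithm gives $\mathbb P_n\psi_{\widehat G_n}\ge0$. Also $-P\psi_G\gtrsim H(G,G_*)^2$, because the Kullback–Leibler divergence dominates the squared Hellinger distance and $|\sqrt{(u+1)/2}-1|\gtrsim|\sqrt u-1|$. Markov's inequality now yields
$$\mathbb P\big(\epsilon/2<H(\widehat G_n,G_*)\le\epsilon\big)\lesssim\frac{\epsilon^2/n}{\epsilon^4}.$$
Sum over $\epsilon=2^iu/\sqrt n$ for $i\ge1$. ∎

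### C.3 Proof of Theorem 3.2

The losses are bounded. By (6), it therefore suffices to treat $G$ and $G'$ both close to $G_0$.

Let $\gamma_j$ be the $W$-marginal of $G_j-G_j'$, and put $u_j(x)=\int g(x-W)dG_j$. Then $u_j-u_j'=g*\gamma_j$. Define
$$\mathfrak m=\max_j\max_{|\alpha|\le s_j}\Big|\int W^\alpha d\gamma_j\Big|.$$

**Stage 1 - Density decomposition.** Write $p_G(\cdot|x)-p_{G'}(\cdot|x)=f_{\sigma_x}$. Here $\sigma_x=\sum_j\sigma_{x,j}$ has at most $2k$ atoms, and $\sigma_{x,j}$ comes from cell $j$. Put $\Delta(x)=\|f_{\sigma_x}\|_1$. Then $\|\Delta\|_{L^1(\mathcal X)}\lesssim V$ and $\|\Delta\|_{L^2(\mathcal X)}\lesssim H$.

The $k_0$ laws of $G_0$ at $x$ are distinct outside finitely many hyperplanes. On any compact set avoiding these hyperplanes, Lemma B.2(a,b) gives, for $G,G'$ close enough to $G_0$,
$$
|\sigma_{x,j}|_*\lesssim\Delta(x),\qquad\text{and in particular}\qquad|u_j/Z-u_j'/Z'|\lesssim\Delta.\tag{9}
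$$
Fix a closed ball $B_0\subset\mathcal X$ avoiding the hyperplanes and the centres of $G_0$. Fix small balls $B_j$ about the $W_j^0$, disjoint from each other and from $B_0$.

We next show that
$$
|\hat\gamma_j(\xi)|\lesssim(1+\|\xi\|)^{s_j}\mathfrak m.\tag{10}
$$
Project $\gamma_j$ onto the direction of $\xi$, and let $\varphi(z)$ be $\cos(\|\xi\|z)$ or $\sin(\|\xi\|z)$. If $s_j=m_j+m_j'-1$, interpolate $\varphi$ at all projected centres. By Newton's formula, the interpolant has degree at most $s_j$ and coefficients $O((1+\|\xi\|)^{s_j})$. This gives (10).

Otherwise, by symmetry, $s_j=2m_j'$. Let $P$ be the Hermite interpolant at the projected centres $z_l$ of $G_j'$, each counted twice. It obeys the same coefficient bound, and $|\varphi-P|\le\|\xi\|^{s_j}\Pi$ with $\Pi(z)=\prod_l(z-z_l)^2$. Since $\Pi$ vanishes at every $z_l$,
$$\Big|\int(\varphi-P)\,d\gamma_j\Big|\le\|\xi\|^{s_j}\int\Pi\,d\gamma_j\lesssim\|\xi\|^{s_j}\mathfrak m.$$
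This proves (10).

For $x\notin B_j$, multiply $W\mapsto g(x-W)$ by a smooth cutoff that equals one near $W_j^0$ and is supported in the ball of half the radius. Each derivative of the product is $O(e^{-\|x\|})$. Fourier inversion and (10) give
$$
|u_j(x)-u_j'(x)|\lesssim\mathfrak m\,e^{-\|x\|}\qquad(x\notin B_j).\tag{11}
$$

Suppose now that $W_j^0$ is visible. Let $J$ index the components of $G_0$ whose law at $W_j^0$ equals that of component $j$. Then $J^c\ne\emptyset$. For $B_j$ small, the laws from $J$ and $J^c$ stay separated on $B_j\subset\mathcal X$. With $u_J=\sum_{l\in J}u_l$, Lemma B.2 gives
$$
\big|(u_J-u_J')u_{J^c}'-u_J'(u_{J^c}-u_{J^c}')\big|=ZZ'\,|u_J/Z-u_J'/Z'|\lesssim\Delta .
$$
Applying (11) to the cells other than $j$, we obtain
$$
|u_j-u_j'|\lesssim\Delta+\mathfrak m\qquad\text{on }B_j.\tag{12}
$$

**Stage 2 - Removing the normalization.** We claim that $\mathfrak m\lesssim V$ near $G_0$. Otherwise there are sequences $G,G'\to G_0$, with constant cell sizes, such that $V/\mathfrak m\to0$.

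By (10), along a subsequence $\gamma_j/\mathfrak m$ converges to a distribution $T_j$ supported at $W_j^0$, of order at most $s_j$. The definition of $\mathfrak m$ shows that some $T_j$ is nonzero. Since the weights sum to one, $\sum_jT_j(1)=0$. Put
$$e_j=(g*T_j)/u_j^0\quad\text{on }\mathbb R^d\setminus\{W_j^0\},\qquad\text{where } u_j^0=w_j^0g(\cdot-W_j^0).$$

Along a further subsequence, $\Delta/\mathfrak m\to0$ almost everywhere. By (9), for almost every $x\in\mathcal X$,
$$\frac{u_j-u_j'}{u_j'}=\frac{Z-Z'}{Z'}+o(\mathfrak m).$$
So all the $e_j$ agree on $\mathcal X$ away from the centres. They also agree on a punctured neighbourhood of each $W_j^0$. This is immediate for an interior centre, and it follows by analytic continuation when $d\ge2$.

For $l\ne j$, the function $e_l$ is continuous at $W_j^0$. Hence $e_j$ has a finite limit there. On the other hand, $\partial^\alpha g/g$ is a polynomial in $x/\|x\|$ and $1/\|x\|$. For a unit vector $v$ and $t>0$, the function $e_j(W_j^0+tv)$ is thus a polynomial in $1/t$, so it is identically equal to that limit. Consequently all the $e_j$ equal one constant $c$, and
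$$S_j=g*(T_j-c\,w_j^0\delta_{W_j^0})$$
is supported at $W_j^0$.

In the visible case, (12) gives $|\langle g*T_j,\varphi\rangle|\lesssim\|\varphi\|_1$ for test functions $\varphi$ supported in $B_j$. So $S_j$ is a bounded function and must vanish. In the case $G'=G_0$ and $d\ge2$, we have $s_j\le2<d+1$. Then $\hat S_j$ tends to zero at infinity, and again $S_j=0$.

Since $\hat g>0$, it follows that $T_j=c\,w_j^0\delta_{W_j^0}$. The identity $\sum_jT_j(1)=0$ forces $c=0$, a contradiction. Hence $\mathfrak m\lesssim V$. In particular, the mass terms of $\mathcal D$ are $O(V)$.

**Stage 3 - Centres.** Write $s=s_j$ and $\rho=\rho_j^W$. We may assume $0<\rho\le1/2$. By symmetry, a centre $c$ of $G_j$ is at distance $\rho$ from those of $G_j'$. Integrating the polynomial of Lemma B.4, centred at $c$, against $\gamma_j$ gives $\rho^s\lesssim\mathfrak m\lesssim V$.

In the visible case, (11), (12) and Stage 2 also give
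$$
\int|\hat\gamma_j(\xi)|^2(1+\|\xi\|^2)^{-d-1}d\xi\asymp\|u_j-u_j'\|_{L^2(\mathbb R^d)}^2\lesssim H^2.\tag{13}
$$
Fix a Schwartz function $\chi\ge0$ with $\chi(0)=1$ and with $\hat\chi$ supported in the unit ball. For $1\le R\le1/\rho$, apply Lemma B.4 to the points $R(W-c)$, with $R\rho$ in place of $\rho$. The function $\varphi(W)=(\chi P)(R(W-c))$ then satisfies $\int\varphi\,d\gamma_j\gtrsim(R\rho)^s$. Its Fourier transform is supported in $\|\xi\|\le R$, and $\|\varphi\|_2\lesssim R^{-d/2}$. By Cauchy–Schwarz,
$$\int_{\|\xi\|\le R}|\hat\gamma_j(\xi)|^2d\xi\gtrsim R^d(R\rho)^{2s}.$$
Multiply by $R^{-2d-3}$, integrate over $1\le R\le1/\rho$, and use (13):
$$
H^2\gtrsim\rho^{2s}\int_1^{1/\rho}R^{2s-d-3}dR\asymp\omega_s(\rho)^2 .
$$

**Stage 4 - Slopes.** Let $M_r(\mu,\nu)$ be the $r$th moment of $N(\mu,\nu)$. It is a monic polynomial of degree $r$ in $\mu$. For $r\le s_j$, put
$$U_r(x)=\int g(x-W)M_r(a^\top x+b,\nu)\,dG_j.$$
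We have $U_r-U_r'=ZM_r(\sigma_{x,j})+(Z/Z'-1)U_r'$. By (9), (11) and Stage 2, $\|U_r-U_r'\|_{L^1(B_0)}\lesssim V$.

The ball $B_0$ contains $\{W_j^0+v/z:v\in S,\ z\in E\}$ for some nonempty open subset $S$ of the unit sphere and some compact interval $E\subset(0,\infty)$. With $D=W-W_j^0$, the function $z^re^{1/z}(U_r-U_r')(W_j^0+v/z)$ equals
$$
\int\exp\Big(\frac{1-\sqrt{1-2zv^\top D+z^2\|D\|^2}}z\Big)\,z^rM_r\Big(a^\top W_j^0+b+\frac{a^\top v}z,\ \nu\Big)\,d(G_j-G_j').
$$
Since $D$ is small, this is holomorphic on a fixed disc containing $0$ and $E$, jointly with its parameters. Evaluate it at $z=0$, apply Lemma B.1(c), and integrate over $v$:
$$
\int_S\ \sum_{r\le s_j}\Big|\int e^{v^\top D}(v^\top a)^r\,d(G_j-G_j')\Big|\,dv\lesssim V.
$$
By symmetry, a slope $a_i$ of $G_j$ is at distance $\rho_j^a$ from the slopes $a_l'$ of $G_j'$. For a small constant $c>0$, at least half of $S$ satisfies $|v^\top(a_i-a_l')|\ge c\rho_j^a$ for all $l$. The factors $e^{v^\top D}$ are bounded below. For these $v$, Lemma B.4 on the line therefore bounds the integrand below by a multiple of $(\rho_j^a)^{s_j}$. Hence $(\rho_j^a)^{s_j}\lesssim V$.

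**Stage 5 - Intercepts and variances.** By symmetry, some $b_i$ is at distance $\rho_j^b$ from the intercepts of $G_j'$. For $c\le1/2$ and $\beta\neq0$, the set $\{x\in B_0:|\alpha^\top x+\beta|<c|\beta|\}$ has volume $O(c)$. Indeed, if it is nonempty then $\|\alpha\|\gtrsim|\beta|$, so it lies in a slab of width $O(c)$.

For small $c$, on at least half of $B_0$ the mean of component $i$ is thus at least $c\rho_j^b$ away from every mean of $G_j'$. Lemma B.2(c) with $N=m_j+m_j'$, together with (9), gives $(\rho_j^b)^{2r_j}\lesssim\Delta$ there. If $m_j=m_j'=1$, the identity $M_1(\sigma_{x,j})-\mu'M_0(\sigma_{x,j})=\pi_i(\mu-\mu')$ for the two means gives $\rho_j^b\lesssim\Delta$ instead.

A variance gap $\rho_j^\nu$ gives heat distance at least $(\rho_j^\nu)^{1/2}$. The same lemma yields $(\rho_j^\nu)^{r_j}\lesssim\Delta$ on $B_0$. Integrating these bounds completes (1). Together with Stage 3, it proves (2). ∎

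### C.4 Proof of Theorem 3.4

**Stage 1 - Upper bounds.** Near $G_0$ all cells are nonempty, so $m_j,m_j'\le\ell+1$ and $s_j,r_j\le s:=2\ell+1$. Away from $G_0$ we have $H\gtrsim1$ by (6). Since $\omega_{s_j}\gtrsim\omega_s$, in case (a) we obtain, for all $G\in\mathcal G_k$ and $G'\in\mathcal U$,
$$\omega_s(\rho_j^W)+(\rho_j^a)^s+(\rho_j^b)^{2s}+(\rho_j^\nu)^s\lesssim H .$$
Theorem 3.1 gives $\mathbb EH(\widehat G_n,G_*)\lesssim n^{-1/2}$. Jensen's inequality then gives all the power rates.

When $2s=d+2$, we have $(\rho_j^W)^s\lesssim H/\sqrt{\log n}$ on the event $\rho_j^W\le n^{-1/(4s)}$. The complementary event forces $H\gtrsim n^{-1/4}$, so it has probability $O(n^{-1/2})$. This gives the critical rate.

For (b), note that $\sqrt{p_G}$ is Lipschitz in the parameters, with a square-integrable Lipschitz factor. The Hellinger bracketing entropy of the model is therefore $O(\log(1/\eta))$. Under this condition, [21, Theorem 7.4] gives $\mathbb P(H(\widehat G_n,G_*)>\delta)\le Ce^{-n\delta^2/C}$ for $\delta\ge C\sqrt{\log n/n}$. Now apply Theorem 3.3, using $\rho_j^W\le\rho^W$ near $G_0$.

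**Stage 2 - Alternatives for centres and slopes.** Fix cell sizes $m\ge m'$, and let $s=\min\{2m',m+m'-1\}$. There are probability measures $\lambda,\lambda'$ on $\mathbb R$, with $m$ and $m'$ atoms and different supports, whose moments agree through order $s-1$. For $m>m'$, take the two Gauss quadrature rules of the uniform law. For $m=m'$, take the normalized positive and negative parts of $\sum_{i=0}^{2m-1}(-1)^i\binom{2m-1}i\delta_i$.

Fix a unit vector $v$. Form $G$ and $G'$ by splitting component $j$ into centres $W_j^0+tzv$, with $z$ distributed according to $\lambda$ and $\lambda'$ respectively. Keep all experts unchanged. Then $\rho_j^W\asymp t$.

Let $f_l$ be the density of component $l$ of $G_0$ at $x$, and let $\bar f$ be the gate-weighted average of the $f_l$ with $l\ne j$. Then $p_G-p_{G'}=(u_j/Z-u_j'/Z')(f_j-\bar f)$. Bounding $H^2$ by the $\chi^2$ divergence gives
$$
H^2\lesssim\int_{\mathcal X}|u_j-u_j'|^2\max_l\big\|\sqrt{f_j}-\sqrt{f_l}\big\|_2^2\,dx .
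$$
Put $r=\|x-W_j^0\|$. The Lipschitz bound for $r\lesssim t$ and Taylor's theorem for larger $r$ give $|u_j-u_j'|\lesssim t^s(t+r)^{1-s}$. Therefore
$$
H^2\lesssim t^{2s}\int_0^C(t+r)^{2-2s}r^{d-1}dr\lesssim\omega_s(t)^2 .
$$
At a crossing centre the integrand gains a factor $r^2$, so $H^2\lesssim t^{d+4}$ when $2s>d+4$. For an exterior centre or the Softmax kernel, Taylor's theorem applies on all of $\mathcal X$ and gives $H\lesssim t^s$.

Next split the slope into $a_j^0+tzv$ instead, keeping the centre fixed. The gate of each cell is unchanged. For small $t$, Taylor's theorem gives $|p_G-p_{G'}|\lesssim t^se^{-y^2/(3\nu_j^0)}$, while $p_{G'}\gtrsim e^{-y^2/(1.8\nu_j^0)}$. Hence $H\lesssim t^s$ and $\rho_j^a\asymp t$.

**Stage 3 - Alternatives for intercepts and variances.** Call a signed measure on $\mathbb R^2$ with exactly $N$ atoms *regular* if $(M_0,\dots,M_{2N-3})$ vanishes there and is a submersion there, as a function of the atoms and weights. The measure $\delta_{(0,1)}-\delta_{(0,0)}$ is regular.

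Given a regular $\sigma$, put $L=2N-2$. Then $M_L(\sigma)\ne0$ by Lemma B.2(c). Let $\tilde\sigma$ vary near $\sigma$, and add an atom of weight $c\tau^L$ at $(\zeta/\tau,-1/\tau^2)$. It contributes $c\tau^{L-r}\mathrm{He}_r(\zeta)$ to $M_r$, where $\mathrm{He}_r$ is the probabilists' Hermite polynomial. The moments through order $L+1$ vanish when
$$
M_r(\tilde\sigma)+c\tau^{L-r}\mathrm{He}_r(\zeta)=0\quad(r\le L),\qquad\tau M_{L+1}(\tilde\sigma)+c\,\mathrm{He}_{L+1}(\zeta)=0 .
$$
At $\tau=0$, a solution is given by $\tilde\sigma=\sigma$, a positive root $\zeta$ of $\mathrm{He}_{L+1}$, and $c=-M_L(\sigma)/\mathrm{He}_L(\zeta)$.

The Jacobian in $(\tilde\sigma,c,\zeta)$ is surjective at this solution. The first $L$ equations involve only $\tilde\sigma$ and have full rank. The last two have determinant $c\,\mathrm{He}_L(\zeta)\mathrm{He}_{L+1}'(\zeta)\ne0$ in $(c,\zeta)$. For small $\tau>0$, the implicit function theorem thus gives a regular measure with $N+1$ atoms. Both coordinates of its new atom differ from those of all the others.

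For $L\ge4$, interlacing shows that $\mathrm{He}_L$ takes both signs on the positive roots of $\mathrm{He}_{L+1}$. We can therefore choose the sign of the new weight. For $L=2$, we may reverse all signs afterwards. By induction, whenever $N=m+m'\ge3$ we obtain such a measure with $m$ positive and $m'$ negative atoms.

Normalize its two parts to probability measures. Use them to split component $j$ into intercepts and variances $(b_j^0+t\mu,\ \nu_j^0+t^2\nu)$. By the heat equation, the $r$th derivative of $p_G-p_{G'}$ in $t$ at $t=0$ is $\pi_j^0M_r(\sigma)\,\partial_\mu^rf$. It vanishes for $r<2N-2=2r_j$. The tail bounds of Stage 2 then give
$$H\lesssim t^{2r_j},\qquad\rho_j^b\asymp t,\qquad\rho_j^\nu\asymp t^2.$$
For $m=m'=1$, shifting one parameter by $t$ gives $H\lesssim t$.

**Stage 4 - Two-point bound.** Let $c_k$ be the smallest weight in the finitely many probability measures used above. For small $t$, all the pairs lie in $\mathcal U$ and agree with $G_0$ outside cell $j$. They prove the sharpness statement in (a).

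Finally take $m=m'=\ell+1$. Choose $t$ of the largest order for which the bounds above ensure $nH^2\le1/8$. The two sample laws are then within $1/2$ in Total Variation. By Le Cam's two-point inequality, every estimator has risk at least $\rho_j^\bullet(G,G')/4$ under one of them. This gives all the lower bounds. ∎

## D Identifiability of the Laplace Gating Gaussian MoE

The fitted measure may attach one expert to several centres, so identifiability of Gaussian mixtures alone is not enough.

**Lemma D.1.** *Suppose that, for each centre $W$ of $G_0$, some expert of $G_0$ occurs in no component centred at $W$. If $d=1$, suppose also that the centres of $G_0$ lie in $\operatorname{int}\mathcal X$. Then $G\in\mathcal G_k$ and $V(G,G_0)=0$ imply $G=G_0$.*

The first hypothesis holds for reference measures, and whenever each centre is visible or crossing.

*Proof.* For almost every $x$, distinct experts give distinct Gaussian densities, and these are linearly independent. So $G$ and $G_0$ have the same experts. Let $\Gamma_j$ and $\Gamma_j^0$ be the weighted measures of the centres attached to the $j$th expert. Put $u_j=g*\Gamma_j$ and $u_j^0=g*\Gamma_j^0$. Then $u_j=\psi u_j^0$ on $\mathcal X$, where $\psi=Z/Z^0$.

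It suffices to show that each $\Gamma_j$ is a multiple of $\Gamma_j^0$. The multiples then all equal $\psi$, and normalization gives $\psi=1$.

*Case $d\ge2$.* List the distinct centres of both measures as $W_\alpha$, and put $g_\alpha=g(\cdot-W_\alpha)$. For fixed $j,l$, write
$$u_ju_l^0-u_lu_j^0=\sum_{\alpha,\beta}C_{\alpha\beta}g_\alpha g_\beta$$
with $C$ symmetric. This function vanishes on $\mathcal X$, and hence on $\mathbb R^d$ by analytic continuation. Fix $\alpha$ and put $\Lambda=\sum_{\beta\ne\alpha}C_{\alpha\beta}g_\beta$. On a line $x=W_\alpha+tv$ with $\|v\|=1$, the identity reads
$$C_{\alpha\alpha}e^{-2|t|}+2e^{-|t|}\Lambda+\Lambda_2=0,$$
where $\Lambda$ and $\Lambda_2$ are analytic near $t=0$.

The identities for $t>0$ and for $t<0$ both continue across $0$. Subtracting them gives $C_{\alpha\alpha}\cosh\|x-W_\alpha\|+\Lambda(x)=0$ near $W_\alpha$, and hence everywhere. Letting $x\to\infty$ gives $C_{\alpha\alpha}=0$, so $\Lambda=0$. Since $\hat g>0$, we conclude that $C=0$.

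Thus $u_ju_l^0=u_lu_j^0$ as polynomials in the symbols $g_\alpha$. Given $j$, the hypothesis provides $l$ such that the linear forms $u_j^0$ and $u_l^0$ are not proportional. By unique factorization, $u_j$ is a multiple of $u_j^0$.

*Case $d=1$.* Here primes denote derivatives, taken from the right where necessary. Since $(g*\Gamma)''=g*\Gamma-2\Gamma$, we have, as measures on $\operatorname{int}\mathcal X$,
$$\big((u_j^0)^2\psi'\big)'=2u_j\Gamma_j^0-2u_j^0\Gamma_j .$$
Near any given point some $\Gamma_j^0$ vanishes, so the corresponding function $(u_j^0)^2\psi'$ is nonincreasing there. Hence the sign of $\psi'$ is nonincreasing on $\operatorname{int}\mathcal X$.

To the left of all centres of $G_0$, we have $(\log u_j^0)'=1\ge(\log u_j)'$, so $\psi'\le0$. To the right of them, $\psi'\ge0$ for the same reason. Therefore $\psi$ is constant, and $\Gamma_j=\psi\Gamma_j^0$ on $\operatorname{int}\mathcal X$. The remaining part of $\Gamma_j$ is a positive measure whose convolution with $g$ vanishes on $\mathcal X$, so it is zero. ∎
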